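# Exact Uniqueness Thresholds for Sparse Decomposition of Two Dimensional Signals over Generic Dictionaries

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask when a matrix $\mathbf S$ is the unique sparsest solution of $\mathbf X=\mathbf A\mathbf S\mathbf B^T$. Ghaffari, Babaie-Zadeh and Jutten stated that it suffices for its nonzeros to lie in fewer than $\mathrm{spark}(\mathbf A)/2$ rows and $\mathrm{spark}(\mathbf B)/2$ columns. We show that this can fail, even for dictionaries of full spark. For generic pairs $(\mathbf A,\mathbf B)$ we prove it under a weaker hypothesis, which allows any number of occupied rows and columns. We then reach the limit set by the number of measurements. For generic pairs with $n$ rows each, uniqueness holds for every $\mathbf S$ having at most $n^2/2$ nonzeros, with at most $d\le 0.183\,n$ in any row or column. If the dictionaries have more than $n^2$ columns, then $n^2/2$ is optimal and $0.183$ cannot be replaced by $0.193$. For such dictionaries and $(n+1)/4\le d<(n+1)/2$, the exact threshold is $2d(n+1-2d)-1$ nonzeros. No structure is assumed of the competing solutions.

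***Index Terms***— Sparse Decomposition, Uniqueness, Kronecker Product, Spark, Tensor Codes.

## 1. INTRODUCTION

The spark of a matrix $\Phi$ is the size of its smallest linearly dependent set of columns. A solution of $\Phi\mathbf s=\mathbf x$ with fewer than $\mathrm{spark}(\Phi)/2$ nonzeros is the unique sparsest one [2]. With $M$ generic measurements, this covers all vectors having at most $M/2$ nonzeros.

A two-dimensional signal is usually expanded on separable atoms $\mathbf a_i\mathbf b_j^T$:
$$\mathbf X=\mathbf A\mathbf S\mathbf B^T,\tag{1}$$
where $\mathbf A\in\mathbb R^{n_1\times m_1}$ and $\mathbf B\in\mathbb R^{n_2\times m_2}$ have columns $\mathbf a_i$ and $\mathbf b_j$, and $n_k<m_k$. There are now $n_1n_2$ measurements, but the spark of $\mathbf B\otimes\mathbf A$ is only the smaller of the two sparks [3]. Any guarantee of order $n_1n_2$ must therefore restrict the positions of the nonzeros.

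The 2D Uniqueness Theorem of [1] confines them to fewer than $\mathrm{spark}(\mathbf A)/2$ rows and $\mathrm{spark}(\mathbf B)/2$ columns, which allows at most $n_1n_2/4$ nonzeros. Its proof compares two solutions that are both so confined. It does not exclude a sparser solution of another shape, and we will see that one can exist.

Later work treats block supports [4] and hierarchical supports [5]. Closest to our setting, Dasarathy, Shah, Bhaskar and Nowak [6] consider $m\times m$ matrices with at most $d$ nonzeros per row and column. They recover such a matrix by $\ell^1$ minimization, with high probability, using random binary dictionaries with $O(\sqrt{dm}\log m)$ rows. In coding theory, product expansion of random codes [7, 8] says that a sparse solution of $\mathbf A\mathbf W\mathbf B^T=\mathbf 0$ is built from few rows and columns, up to constants depending on the rates $n_k/m_k$. The dependent sets of generic atoms form the tensor matroid studied in [9]. None of these results gives the exact number of nonzeros up to which the sparsest solution is unique.

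Our goal is to find that number for generic dictionaries, a class that contains independent Gaussian matrices with probability one. We prove the following.

1. For generic pairs, the confinement in [1] can be replaced by a bound on the number of nonzeros and on their concentration (Theorem 1).
2. For generic pairs, uniqueness holds up to $n_1n_2/2$ nonzeros if each row and column has at most $d$ of them, where $d$ may be a fixed fraction of $\min(n_1,n_2)$ (Theorem 2). This is twice the number allowed in [1], and it equals the guarantee for an unstructured dictionary.
3. For generic pairs of size $n\times m$ with $m>n^2$, we determine the exact threshold for all $d\le0.183\,n$ and all $(n+1)/4\le d<(n+1)/2$ (Theorem 3).

The bounds in Theorems 1 and 2 do not depend on $m_1$ or $m_2$. They concern uniqueness only, and we give no algorithm.

Section 2 contains the counterexample and Theorem 1. Section 3 proves Theorem 2, and Section 4 gives the matching constructions.

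## 2. UNIQUENESS

We first show that the sparks alone do not imply the conclusion stated in [1].

**Example.** Let $\mathbf V=[\mathbf V_1,\mathbf V_2]$ be the $8\times16$ matrix with columns $(1,k,\dots,k^7)^T$, $k=1,\dots,16$, where $\mathbf V_1$ has four columns. Put $w_k=\prod_{l\ne k}(k-l)^{-1}$. Lagrange interpolation gives $\sum_kw_kk^t=0$ for $0\le t\le14$. Writing $\mathrm{diag}(w_k)=\mathrm{diag}(\mathbf D_1,\mathbf D_2)$, we obtain
$$\mathbf V_1\mathbf D_1\mathbf V_1^T=-\mathbf V_2\mathbf D_2\mathbf V_2^T .$$
Choose a $4\times4$ matrix $\mathbf P$ near the identity whose inverse has no zero entry. Then $\mathbf A=[\mathbf V_1\mathbf P,\mathbf V_2]$ and $\mathbf B=\mathbf V$ both have spark $9$. The matrix $\mathbf S=\mathrm{diag}(\mathbf P^{-1}\mathbf D_1,\mathbf 0)$ occupies $4<9/2$ rows and columns and has $16$ nonzeros. The matrix $\mathrm{diag}(\mathbf 0,-\mathbf D_2)$ gives the same $\mathbf X$ with $12$ nonzeros.

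Some further assumption is thus needed. For a set $H$ of positions $(i,j)$, let $\rho(H)$ be the dimension of the span of the atoms $\mathbf a_i\mathbf b_j^T$ with $(i,j)\in H$. Call $(\mathbf A,\mathbf B)$ *generic* if, for every $H$, this dimension is the largest possible among pairs of the given sizes.

The set $\mathcal U$ of generic pairs is open, and its complement has measure zero. It is preserved by multiplying $\mathbf A$ and $\mathbf B$ on the left by invertible matrices. Generic pairs have sparks
$$\alpha=n_1+1,\qquad\beta=n_2+1 .$$
**From now on, $(\mathbf A,\mathbf B)$ is generic.**

A matrix $\mathbf W$ is *null* if $\mathbf A\mathbf W\mathbf B^T=\mathbf 0$. A *null support* is the support of a nonzero null matrix. A nonempty set $H$ is a null support exactly when removing any one of its positions leaves $\rho(H)$ unchanged. Hence all generic pairs have the same null supports. A *line* is a row or a column.

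**Lemma 1.** *If $\mathbf S$ is not the unique sparsest solution of (1), there is a null support $H$ such that $G=H\cap\mathrm{supp}\,\mathbf S$ satisfies $|H|\le2|G|$. Conversely, if $H$ is a null support, $G\subseteq H$ and $|H|\le2|G|$, then some matrix with support $G$ is not the unique sparsest solution of its system.*

*Proof.* Let $\mathbf S'\ne\mathbf S$ be a solution with $\|\mathbf S'\|_0\le\|\mathbf S\|_0$, and let $H$ be the support of $\mathbf S-\mathbf S'$. Then
$$|H\setminus G|=|\mathrm{supp}\,\mathbf S'\setminus\mathrm{supp}\,\mathbf S|\le|\mathrm{supp}\,\mathbf S\setminus\mathrm{supp}\,\mathbf S'|\le|G| .$$
For the converse, take a null $\mathbf W$ with support $H$. Let $\mathbf S$ be its restriction to $G$, and compare $\mathbf S$ with $\mathbf S-\mathbf W$. ∎

**Lemma 2.** *Let $H$ be a null support and $(i,j)\in H$. Put $I=\{i':(i',j)\in H\}$ and $J=\{j':(i,j')\in H\}$. If $p=|I|\le n_1$ and $q=|J|\le n_2$, then $H$ has at least $(\alpha-p)(\beta-q)$ positions in $I^c\times J^c$.*

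*Proof.* Let $\mathbf P$ be an $(\alpha-p)\times n_1$ matrix whose kernel is spanned by the $\mathbf a_{i'}$ with $i'\in I\setminus\{i\}$. Define $\mathbf Q$ in the same way from $J\setminus\{j\}$. Let $L$ be the span of the matrices $(\mathbf P\mathbf a_{i'})(\mathbf Q\mathbf b_{j'})^T$ with $(i',j')\in H\cap(I^c\times J^c)$.

If $\mathbf W$ is null with support $H$, expanding $\mathbf P\mathbf A\mathbf W\mathbf B^T\mathbf Q^T=\mathbf 0$ shows that
$$(\mathbf P\mathbf a_i)(\mathbf Q\mathbf b_j)^T\in L .$$
Small changes of $\mathbf a_i$ and $\mathbf b_j$ leave $\mathbf P$, $\mathbf Q$ and $L$ unchanged. They also keep the pair generic, so $H$ remains a null support. Thus $L$ contains $\mathbf u\mathbf v^T$ for all $(\mathbf u,\mathbf v)$ in a nonempty open set. These matrices span all $(\alpha-p)\times(\beta-q)$ matrices. ∎

**Lemma 3.** *Every null support with $|H|<\alpha\beta/2$ is contained in the union of $r<\alpha/2$ rows and $c<\beta/2$ columns, where*
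$$|H|\ge r(\beta-c)+c(\alpha-r).\tag{2}$$

*Proof.* Call a row heavy if it has more than $\beta/2$ positions of $H$, and a column heavy if it has more than $\alpha/2$.

Suppose a position of $H$ lies in no heavy line. Its column $j$ meets $H$ in $p\le\alpha/2$ rows. Among these rows choose one with the fewest positions of $H$, say $q$. Then $q\le\beta/2$, and the $p$ rows contain at least $pq$ positions. Lemma 2 gives
$$|H|\ge pq+(\alpha-p)(\beta-q)=\tfrac12\alpha\beta+\tfrac12(\alpha-2p)(\beta-2q)\ge\tfrac12\alpha\beta,$$
a contradiction. So the heavy lines cover $H$.

Take an inclusion-minimal cover by heavy lines, with row set $R$ of size $r$ and column set $C$ of size $c$. Heaviness and $|H|<\alpha\beta/2$ give $r\le n_1$ and $c\le n_2$.

We claim that each row $i\in R$ has at least $\beta-c$ positions outside $C$. By minimality it has one, say $(i,j)$. If the claim fails, the support of this row together with $C$ comprises at most $n_2$ columns. We can then find $\mathbf v$ with $\mathbf v^T\mathbf b_j=1$ that is orthogonal to $\mathbf b_{j'}$ for the other columns $j'$ of this set. We can also find $\mathbf u$ with $\mathbf u^T\mathbf a_i=1$ that is orthogonal to $\mathbf a_{i'}$ for $i'\in R\setminus\{i\}$. For a null $\mathbf W$ with support $H$, this yields $0=\mathbf u^T\mathbf A\mathbf W\mathbf B^T\mathbf v=w_{ij}$, which is false. The claim and its counterpart for columns prove (2).

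Put $x=r/\alpha<1$ and $y=c/\beta<1$. By (2), $x+y-2xy<1/2$, that is, $(1-2x)(1-2y)>0$. It remains to exclude $x,y>1/2$. By symmetry assume $x\ge y>1/2$. Counting the heavy columns in $C$, and the rows of $R$ outside $C$, we get
$$\frac{|H|}{\alpha\beta}\ge\frac y2+x(1-y)\ge\frac y2+y(1-y)=\frac12+(1-y)\Big(y-\frac12\Big)\ge\frac12 .$$
This is again a contradiction. ∎

**Theorem 1.** *Let $(\mathbf A,\mathbf B)$ be generic, and let $\mathbf S$ solve (1) with $\|\mathbf S\|_0<\alpha\beta/4$. Suppose that, for all $0\le r<\alpha/2$ and $0\le c<\beta/2$ not both zero, the union of any $r$ rows and $c$ columns contains fewer than*
$$f(r,c)=\tfrac12(r\beta+c\alpha)-rc$$
*nonzeros of $\mathbf S$. Then $\mathbf S$ is the unique sparsest solution.*

*Proof.* Otherwise Lemma 1 gives $G\subseteq H$ with $|H|\le2|G|<\alpha\beta/2$. For the cover from Lemma 3, we have $|H|\ge2f(r,c)>2|G|$, a contradiction. ∎

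**Corollary 1.** *For generic pairs, a solution whose nonzeros lie in $p<\alpha/2$ rows and $q<\beta/2$ columns is the unique sparsest solution.*

*Proof.* We have $pq<\alpha\beta/4$. Suppose $r$ rows and $c$ columns include $r'$ rows and $c'$ columns of this block. If $r'=c'=0$, they contain no nonzeros, and $f(r,c)>0$. Otherwise they contain at most
$$r'q+c'p-r'c'<f(r',c')\le f(r,c)$$
nonzeros, since $f$ increases in each variable on the stated range. ∎

Thus the statement of [1] holds for generic pairs. Theorem 1 shows that what matters is how concentrated the nonzeros are, and that they need not lie in a block.

## 3. REACHING HALF THE NUMBER OF MEASUREMENTS

To pass $\alpha\beta/4$, we must control null supports of size up to $n_1n_2$. We do so through the matrices orthogonal to their atoms. The set $\mathcal F$ below consists of orthogonal representations of a bipartite graph, in the spirit of [10]. Differentiating a relation that persists under perturbation is a standard device in rigidity theory [11].

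Put $n=\min(n_1,n_2)$ and $N=\max(n_1,n_2)$. Throughout Lemmas 4–7, fix a null support $H$ with $\rho(H)<n_1n_2$. Consider
$$\mathcal E=\{(\mathbf A,\mathbf B,\mathbf M):(\mathbf A,\mathbf B)\in\mathcal U,\ \ \mathbf a_i^T\mathbf M\mathbf b_j=0\text{ for all }(i,j)\in H\}.$$
The linear equations for $\mathbf M$ have constant rank on $\mathcal U$. So $\mathcal E$ is a smooth vector bundle over $\mathcal U$, with fibres of dimension $n_1n_2-\rho(H)\ge1$. Let $s$ be the largest rank of a matrix $\mathbf M$ occurring in $\mathcal E$, so that $1\le s\le n$.

Write $\mathbf x_i,\mathbf y_j\in\mathbb R^s$ for the first $s$ coordinates of $\mathbf a_i,\mathbf b_j$, and define
$$\mathcal F=\{(\mathbf A,\mathbf B)\in\mathcal U:\mathbf x_i^T\mathbf y_j=0\text{ for all }(i,j)\in H\}.$$

**Lemma 4.** *The set $\mathcal F$ is a nonempty smooth submanifold of $\mathcal U$ of codimension*
$$\Delta=\rho(H)-(n_1-s)(n_2-s).$$
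*At every point of $\mathcal F$, and for every $(i,j)\in H$, the vector $\mathbf x_i$ lies in the span of the $\mathbf x_{i'}$ with $(i',j)\in H$ and $i'\ne i$.*

*Proof.* The triples with $\mathrm{rank}\,\mathbf M=s$ form a nonempty open subset of $\mathcal E$. Pairs of invertible matrices act on it by
$$(\mathbf A,\mathbf B,\mathbf M)\mapsto(\mathbf P\mathbf A,\mathbf Q\mathbf B,\mathbf P^{-T}\mathbf M\mathbf Q^{-1}).$$
This action is transitive on the matrices of rank $s$, which form a manifold of dimension $s(n_1+n_2-s)$. Projection onto $\mathbf M$ is therefore a surjective submersion to that manifold. Its fibre over $\mathbf M_0=\mathrm{diag}(\mathbf I_s,\mathbf 0)$ is $\mathcal F$. The codimension of $\mathcal F$ in $\mathcal U$ is thus $s(n_1+n_2-s)-(n_1n_2-\rho(H))=\Delta$.

Now take a point of $\mathcal F$ and a null $\mathbf W$ with support $H$. Replace the single column $\mathbf b_j$ by $\mathbf b_j+t\mathbf v$, and call the result $\mathbf B(t)$. For small $t$ there is a smooth $\mathbf M(t)$ with $\mathbf M(0)=\mathbf M_0$ and $(\mathbf A,\mathbf B(t),\mathbf M(t))\in\mathcal E$. Then $\langle\mathbf M(t),\mathbf A\mathbf W\mathbf B(t)^T\rangle=0$. Differentiating at zero and using $\mathbf A\mathbf W\mathbf B^T=\mathbf 0$ gives $\sum_iw_{ij}\mathbf a_i^T\mathbf M_0\mathbf v=0$. As $\mathbf v$ is arbitrary, $\sum_iw_{ij}\mathbf x_i=\mathbf 0$. ∎

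Choose a point of $\mathcal F$ that maximizes the sum of the ranks of all subfamilies of $(\mathbf x_i)$ and of $(\mathbf y_j)$. By lower semicontinuity, each of these ranks is constant on $\mathcal F$ near that point.

The equations of $\mathcal F$ involve only $\mathbf x$ and $\mathbf y$. Its tangent space at the chosen point is therefore described by a space $T$ of velocities $(\dot{\mathbf x},\dot{\mathbf y})$, of codimension $\Delta$ in $\mathbb R^{sm_1}\times\mathbb R^{sm_2}$. Let $T_x$ and $T_y$ be the two projections of $T$, and set
$$\begin{aligned}
\sigma_i&=\dim\mathrm{span}\{\mathbf y_j:(i,j)\in H\},\\
\tau_j&=\dim\mathrm{span}\{\mathbf x_i:(i,j)\in H\},\\
\kappa_i&=s-\dim\{\dot{\mathbf x}_i:\dot{\mathbf x}\in T_x,\ \dot{\mathbf x}_{i'}=\mathbf 0\text{ for all }i'<i\},\\
\lambda_j&=s-\dim\{\dot{\mathbf y}_j:\dot{\mathbf y}\in T_y,\ \dot{\mathbf y}_{j'}=\mathbf 0\text{ for all }j'<j\}.
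\end{aligned}$$
The codimensions of $T_x$ and $T_y$ are $\sum_i\kappa_i$ and $\sum_j\lambda_j$.

**Lemma 5.** *The following hold.*

*(a) $\sigma_i+\tau_j\ge s$ for every $(i,j)\in H$.*

*(b) $\sum_i\kappa_i+\sum_j\tau_j\le\Delta$ and $\sum_j\lambda_j+\sum_i\sigma_i\le\Delta$.*

*(c) Suppose $\mathbf x_i$ lies in a space $V$ spanned by some of the $\mathbf x_{i'}$ with $i'<i$. Then every $\dot{\mathbf x}\in T_x$ that vanishes at all indices below $i$ has $\dot{\mathbf x}_i\in V$. In particular, $\kappa_i\ge s-\dim V$. The same holds for $\mathbf y_j$ and $\lambda_j$.*

*Proof.* (a) Let $\mathbf u$ be orthogonal to all $\mathbf y_{j'}$ with $(i,j')\in H$. Such vectors form a space of dimension $s-\sigma_i$. Replacing $\mathbf x_i$ by $\mathbf x_i+t\mathbf u$ keeps us in $\mathcal F$ for small $t$. By Lemma 4, both vectors lie in the span of the other $\mathbf x_{i'}$ with $(i',j)\in H$. So $\mathbf u$ lies in that span, and $s-\sigma_i\le\tau_j$.

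(b) If $(\mathbf 0,\dot{\mathbf y})\in T$, then $\mathbf x_i^T\dot{\mathbf y}_j=0$ on $H$. Hence $\dim T\le\dim T_x+\sum_j(s-\tau_j)$, which is the first inequality. The second is symmetric.

(c) Choose a basis of $V$ among the spanning vectors. Ranks are locally constant, so along any smooth curve in $\mathcal F$ through the chosen point we can write $\mathbf x_i(t)=\sum\gamma_{i'}(t)\mathbf x_{i'}(t)$, summed over this basis, with smooth coefficients. Differentiating proves the assertion. ∎

**Lemma 6.** $\sum_i\kappa_i+\sum_j\lambda_j\ge s(n-s)$.

*Proof.* We may assume $s<n$. Choose $H_0\subseteq H$ consisting of $\rho(H)$ positions with independent atoms. We thin it out twice.

First, keep $(i,j)\in H_0$ only if $\mathbf y_j$ is spanned by the $\mathbf y_{j'}$ with $j'<j$ and $(i,j')\in H_0$. Call the result $H_1$. Row $i$ loses at most $\sigma_i$ positions.

Let $(i,j)\in H_1$. The vectors $\mathbf y_{j'}$ just mentioned are orthogonal to $\mathbf x_i$. By Lemma 5(c), $\mathbf x_i$ is then orthogonal to the space of dimension $s-\lambda_j$ in the definition of $\lambda_j$. Consequently
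$$V_j=\mathrm{span}\{\mathbf x_i:(i,j)\in H_1\}\quad\text{satisfies}\quad\dim V_j\le\lambda_j .$$

Second, keep $(i,j)\in H_1$ only if $\mathbf x_i$ is spanned by the $\mathbf x_{i'}$ with $i'<i$ and $(i',j)\in H_1$. Call the result $H_2$. Column $j$ loses $\dim V_j\le\lambda_j$ positions. Lemma 5(b) gives
$$|H_2|\ge\rho(H)-\sum_i\sigma_i-\sum_j\lambda_j\ge\rho(H)-\Delta=(n-s)(N-s).$$
For $(i,j)\in H_2$, Lemma 5(c) gives $\kappa_i\ge s-\dim V_j\ge s-\lambda_j$.

Within a row of $H_0$ the vectors $\mathbf b_j$ are independent, and dropping $n_2-s$ coordinates lowers their rank by at most $n_2-s$. So each row of $H_1$ has at most $n_2-s$ positions. Likewise each column of $H_2$ has at most $n_1-s$ positions. Therefore
$$s(n-s)(N-s)\le\sum_{(i,j)\in H_2}(\kappa_i+\lambda_j)\le(N-s)\Big(\sum_i\kappa_i+\sum_j\lambda_j\Big).$$
Dividing by $N-s$ finishes the proof. ∎

**Lemma 7.** *Let $d>0$ be real, and let $G\subseteq H$ have at most $d$ positions in each line. Then*
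$$s|G|\le d\,\big(2\Delta-s(n-s)\big),\tag{3}$$
$$\Big(s-\frac{s^2}{4d}\Big)|G|\le d\,\Delta.\tag{4}$$

*Proof.* Summing Lemma 5(a) over $G$ gives $s|G|\le d(\sum_i\sigma_i+\sum_j\tau_j)$. Lemmas 5(b) and 6 then give (3).

For (4), let column $j$ contain $g_j\le d$ positions of $G$, and write $z_+=\max(z,0)$. At least $(g_j-\tau_j)_+$ of the corresponding vectors $\mathbf x_i$ are spanned by earlier ones from the same column. Each of these has $\kappa_i\ge s-\tau_j$ by Lemma 5(c). Since a row has at most $d$ positions of $G$,
$$\sum_j(g_j-\tau_j)_+(s-\tau_j)\le d\sum_i\kappa_i .$$
By Lemma 5(b),
$$d\Delta\ge\sum_j\big[d\tau_j+(g_j-\tau_j)_+(s-\tau_j)\big].$$

Put $\theta=s-s^2/(4d)$, and note that $\theta\le d$. It suffices to prove $d\tau+(g-\tau)_+(s-\tau)\ge\theta g$ for $\tau\ge0$ and $0\le g\le d$. For $g\le\tau$ this follows from $\theta\le d$. For $\tau\le g\le d$ both sides are affine in $g$, so only the endpoint $g=d$ remains. There the left side is $ds-\tau(s-\tau)\ge ds-s^2/4=\theta d$. ∎

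**Theorem 2 (Generic 2D Uniqueness Theorem).** *Let $(\mathbf A,\mathbf B)$ be generic. Let $\mathbf S$ solve (1), with $\|\mathbf S\|_0\le n_1n_2/2$ and at most $d$ nonzeros in each row and column. Then $\mathbf S$ is the unique sparsest solution provided that either*

*(a) $d\le\dfrac{nN}{4N+2n}$, or*

*(b) $n_1=n_2=n$ and $d\le\dfrac{\sqrt3-1}{4}\,n$.*

The bound in (a) is always at least $n/6$. The constant in (b) exceeds $0.183$.

*Proof.* We may take $d$ equal to the stated real upper bound. If uniqueness fails, Lemma 1 gives $G\subseteq H$ with $|H|\le2|G|\le n_1n_2$. The atoms of $H$ are dependent, so $\rho(H)<|H|\le n_1n_2$ and Lemma 7 applies.

Put $h=|H|/(n_1n_2)\in(0,1]$. Then $|G|\ge hn_1n_2/2$ and
$$\Delta<hn_1n_2-h(n_1-s)(n_2-s)=hs(n_1+n_2-s).$$
Substitute these bounds, together with $s(n-s)\ge hs(n-s)$, into (3) and (4). Dividing by $dhs$ gives
$$\frac{n_1n_2}{2d}<2N+n-s,\qquad\frac{n_1n_2}{2d}\Big(1-\frac{s}{4d}\Big)<n_1+n_2-s.\tag{5}$$
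The second inequality is trivial when $s>4d$.

In case (a), $n_1n_2/(2d)=2N+n$, which contradicts the first inequality.

In case (b), put $\delta=(\sqrt3-1)/4$ and $t=s/n$. The two inequalities become
$$t<3-\frac1{2\delta}=2-\sqrt3,\qquad t\Big(\frac1{4\delta}-2\delta\Big)>1-4\delta=2-\sqrt3 .$$
They are incompatible because $1/(4\delta)-2\delta=1$. ∎

For illustration, take the sizes used in the experiment of [1], namely $\mathbf A\in\mathbb R^{40\times100}$ and $\mathbf B\in\mathbb R^{50\times100}$. The hypothesis of [1] allows at most $500$ nonzeros, inside a $20\times25$ block. For generic pairs, Theorem 2(a) covers every $100\times100$ matrix with at most $7$ nonzeros per line, and so up to $700$ nonzeros.

## 4. EXACT THRESHOLDS

Our constructions use a known two-block dependence; see [9, Example 1.4].

**Lemma 8.** *Let $R_1,R_2$ be disjoint sets of rows with $|R_1|+|R_2|=\alpha$, and let $C_1,C_2$ be disjoint sets of columns with $|C_1|+|C_2|=\beta$. Then $(R_1\times C_2)\cup(R_2\times C_1)$ is a null support whenever it is nonempty.*

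*Proof.* Since the sparks are $\alpha$ and $\beta$, there are vectors $\mathbf u_1+\mathbf u_2\in\ker\mathbf A$ and $\mathbf v_1+\mathbf v_2\in\ker\mathbf B$ with $\mathrm{supp}\,\mathbf u_k=R_k$ and $\mathrm{supp}\,\mathbf v_k=C_k$. The matrix $\mathbf u_1\mathbf v_2^T-\mathbf u_2\mathbf v_1^T$ is null. ∎

Taking $|R_1|=r$ and $|C_1|=c$ gives equality in (2). By Lemma 1, for each pair $(r,c)$ in Theorem 1, uniqueness fails for some matrix with exactly $\lceil f(r,c)\rceil$ nonzeros, all in the union of $r$ rows and $c$ columns.

Now let $(\mathbf A,\mathbf B)$ be a generic pair of $n\times m$ matrices with $m>n^2$. For an integer $d\ge1$, let $K(n,d)$ be the largest $k$ such that every $\mathbf S$ with at most $k$ nonzeros, and at most $d$ in each line, is the unique sparsest solution of its system.

**Theorem 3.** *For such pairs, the following hold.*

*(a) If $d\le(\sqrt3-1)n/4$, then $K(n,d)=\lfloor n^2/2\rfloor$.*

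*(b) If $(n+1)/4\le d<(n+1)/2$, then $K(n,d)=2d(n+1-2d)-1$.*

*(c) For every $\delta>5/26$ there is $\eta>0$ such that $K(n,d)\le(\frac12-\eta)n^2$ whenever $d\ge\delta n$ and $n$ is large enough.*

*Proof.* (a) Theorem 2 gives the lower bound. Any $n^2+1$ diagonal positions have dependent atoms, so they contain a null support. By Lemma 1, uniqueness fails for a diagonal matrix with at most $\lceil(n^2+1)/2\rceil=\lfloor n^2/2\rfloor+1$ nonzeros.

(b) Here $\alpha=\beta=n+1$. Suppose uniqueness fails for a matrix with at most $d$ nonzeros per line and $k<2d(\alpha-2d)$ in total. Since $2d(\alpha-2d)\le\alpha^2/4$, Lemmas 1 and 3 apply. They give $G\subseteq H$ covered by $z=r+c$ lines, with $0<z<\alpha$ and
$$\alpha z-z^2/2\le\alpha z-2rc\le|H|\le2|G|\le2dz .$$
Hence $z\ge2(\alpha-2d)$. The left side increases on $[0,\alpha]$, so $|H|\ge4d(\alpha-2d)>2k$. This contradicts $|H|\le2|G|\le2k$.

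For the upper bound, apply Lemma 8 with $|R_1|=|C_1|=\alpha-2d\le2d$. The two blocks have sizes $(\alpha-2d)\times2d$ and $2d\times(\alpha-2d)$. Let $G$ consist of one checkerboard class in each block. It contains exactly half of the positions, namely $2d(\alpha-2d)$, and at most $d$ in each line. Now apply Lemma 1.

(c) Since $K$ is nonincreasing in $d$, we may assume $\delta<1/5$ and $d=\lceil\delta n\rceil$. Choose $\varepsilon\in(\delta,1/5)$ close enough to $1/5$ that
$$2\delta(1+8\varepsilon)>1-2\varepsilon+10\varepsilon^2 .$$
This is possible because at $\varepsilon=1/5$ the inequality reads $\delta>5/26$.

Put $e=\lfloor\varepsilon\alpha\rfloor$. Let $H$ consist of one $(\alpha-e)\times(\alpha-e)$ block and nine $e\times e$ blocks, no two sharing a line. By Lemma 8, the large block together with any one small block is a null support. A linear combination of the nine null matrices that avoids cancellation has support $H$.

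For large $n$ we have $d\le e\le\alpha-e$. Taking $d$ cyclic diagonals in each block gives $d(\alpha+8e)$ positions, with at most $d$ in each line. By the choice of $\varepsilon$, these make up at least half of
$$|H|=(\alpha-e)^2+9e^2=\big(1-2\varepsilon+10\varepsilon^2+o(1)\big)n^2 .$$
Keep $\lceil|H|/2\rceil$ of them and apply Lemma 1. The result follows because $1-2\varepsilon+10\varepsilon^2<1$. ∎

## 5. CONCLUSION

The spark condition of [1] does not by itself guarantee a unique sparsest solution. For generic pairs it does, and much more is true. If no row or column is too dense, a generic separable dictionary guarantees uniqueness for as many nonzeros as an unstructured dictionary with the same number of measurements.

For generic $n\times m$ pairs with $m>n^2$, the largest ratio $d/n$ at which this remains true lies asymptotically between $(\sqrt3-1)/4\approx0.183$ and $5/26\approx0.192$. We have not determined its exact value, nor $K(n,d)$ for $(\sqrt3-1)n/4<d<(n+1)/4$. Our proofs also do not cover structured choices such as $\mathbf A=\mathbf B$ or Fourier dictionaries.
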